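# The Exact Price of an Unspecified Joint Distribution in High-Dimensional Data Integration

Claude

*Autonomous unpublished manuscript*

**Summary.** Several experiments are run on the same subjects. Each response has its own regression model, the dependence between responses is unspecified, and we want the predictors that affect at least one response. In estimation, leaving the dependence unspecified can reduce the information by an arbitrarily large factor. We determine what it costs in selection. For independent normal predictors, with the active ones acting through the linear predictors, exact selection has two thresholds, and we find both with their constants. The Fisher information of the joint likelihood must pay for the number of candidates. The smaller semiparametric information must pay only for the predictors that are active or that alter the dependence, and their number can be capped at the sample size. When the dimension grows faster than every power of the sample size, the cost therefore vanishes to first order. A single information criterion attains both thresholds without knowing the likelihood or the sparsity. Its probability of a false selection tends to zero uniformly over all dependence structures.

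## 1. INTRODUCTION

Two situations show what is at stake when experiments are analysed together without a joint model.

*Example 1.* A cohort of $n$ subjects is genotyped at $p$ loci, and $K$ traits are recorded, some continuous and some binary. There is a credible regression model for each trait but none for their joint distribution. We want the loci that affect at least one trait.

*Example 2.* In the same cohort, some loci change the association between traits while leaving the distribution of each trait unchanged. We call them *modifiers*. They should not be selected, although a test based on a joint likelihood may respond strongly to them.

Gao & Carroll (2017) treated problems like Example 1 by adding the marginal loglikelihoods. They called the predictors *objects*, and proved that a pseudolikelihood information criterion is consistent when the number $q$ of active objects grows more slowly than a power of $n$ below $1/5$. Their work raises a basic question. How well can any method select from marginal models alone, compared with a statistician who knows the joint likelihood?

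Estimation theory suggests a pessimistic answer. With an unspecified copula, the joint Fisher information $J$ is replaced by a smaller efficient information $J_{\mathcal M}$, while assuming a copula can cause bias (Prokhorov & Schmidt, 2009; Medovikov et al., 2024).

We show that selection behaves differently. Suppose that there are at most $r$ modifiers and that all nonzero effects have size at least $\tau$. In the setting of Corollary 1, exact selection passes from impossible to possible at

$$
\tau_*^2=\frac2n\max\left[\frac{\{\sqrt{\log p}+\sqrt{\log q}\}^2}{\lambda_{\min}(J)},\ \frac{\{\sqrt{\log (r\wedge n)}+\sqrt{\log q}\}^2}{\lambda_{\min}(J_{\mathcal M})}\right].\tag{1}
$$

The first term is the threshold for a known joint likelihood without modifiers. The second is the whole price of not specifying it. The second term involves at most $\log n$, even if every object may be a modifier, so it is negligible when $\log n=o(\log p)$. The semiparametric efficiency bound is thus not a bound for feature selection.

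The boundary $\sqrt{2\log p}+\sqrt{2\log q}$ is known for Gaussian models (Genovese et al., 2012; Butucea et al., 2018). Scarlett & Cevher (2017) studied support recovery for general known likelihoods, and Ndaoud & Tsybakov (2020) gave an adaptive two-step selector for linear regression. Obozinski et al. (2011) and Kolar et al. (2011) studied multiple linear responses. These works do not address an unspecified dependence structure that varies with the predictors. To our knowledge, neither the second term of (1) nor the attainability of the first in a marginal model was known.

Our criterion borrows from multiple testing. Ranking by one statistic and testing with an independent one was used by Ionita-Laza et al. (2007); see also Dai et al. (2012) and Cai et al. (2019). Estimating the number of null hypotheses by counting small statistics follows Storey et al. (2004). Yu & Guo (2026) combine the two devices and control the familywise error under conditional validity and independence assumptions, which need not hold under arbitrary dependence. We find a ranking that restores the joint information, prove its validity, and show that the result cannot be improved.

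Our results are first-order and asymptotic, with $K$ fixed. Unlike Gao & Carroll, we use knowledge of the distribution of the predictors. The upper bounds allow correlated predictors, while the matching lower bounds are for independent normal ones.

## 2. MARGINAL FORMULATION OF DATA INTEGRATION

We observe $n$ independent copies of $(X,Y)$, where $Y=(Y_1,\ldots,Y_K)^{\rm T}$ and $X=(X_1,\ldots,X_p)$. Object $j$ is a vector $X_j\in\mathbb R^m$ of measurements, and its coefficient $\theta_j$ is a $K\times m$ matrix. The model is

$$
Y_k\mid X\sim f_k(\cdot\mid\eta_k)\quad(k=1,\ldots,K),\qquad \eta=\sum_{j=1}^p\theta_jX_j .\tag{2}
$$

Subject to (2), the conditional law of $Y$ may depend on $X$ in any way. Common covariates correspond to $m=1$, and experiment-specific covariates to $m=K$ with diagonal $\theta_j$.

The target is $T=\{j:\theta_j\ne0\}$. A law has *at most $r$ modifiers* if the conditional law of $Y$ given $X$ depends only on $X_{T\cup R}$, for some $R$ with $|R|\le r$. Taking $r=p$ imposes no restriction.

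Throughout, $K$ and $m$ are fixed, $p\to\infty$, $\log p=o(n)$ and $1\le q,r\le p$. We write $\|\cdot\|$ for the Frobenius norm, $\log_p$ for the logarithm to base $p$, and

$$
L=\log p,\qquad \delta=(2L/n)^{1/2},\qquad \alpha=(\log_p q)^{1/2},\qquad \rho=\{\log_p(r\wedge n)\}^{1/2}.
$$

To measure information, fix a joint density $f(y\mid\eta)$ with margins $f_k(y_k\mid\eta_k)$ and score $s=\partial\log f/\partial\eta$. Fix also a nonnegative definite matrix $\Lambda$. Let $Q$ be the law under which $\eta\sim N(0,\Lambda)$ and $Y\mid\eta\sim f(\cdot\mid\eta)$. Let $\mathcal M$ be the closure in $L^2(Q)$ of the sums $\sum_kg_k(Y_k,\eta)$ with square-integrable terms, and let $\Pi$ be the orthogonal projection onto $\mathcal M$. Define

$$
J=E_Q(ss^{\rm T}),\qquad J_{\mathcal M}=E_Q\{\Pi s\,(\Pi s)^{\rm T}\},
$$

and put $\|\theta\|_J^2={\rm tr}(\theta^{\rm T}J\theta)$ and $\|\theta\|_{\mathcal M}^2={\rm tr}(\theta^{\rm T}J_{\mathcal M}\theta)$.

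Perturbations that preserve the margins have scores in $\mathcal M^\perp$, so $J_{\mathcal M}$ is the efficient information of the marginal model. Projections on such sum spaces go back to Bickel et al. (1991). Our selector uses neither $f$ nor $\Lambda$.

## 3. RANK INFORMATION CRITERION

*Assumption 1.* The residuals $W_j=X_j-E(X_j\mid X_{-j})$ are known functions of $X$, and the objects are scaled so that ${\rm var}(W_j)=I$. For a known constant $C_0$, the $pm$ coordinates $w_\nu$ of the residuals satisfy $E\exp(w_\nu^2/C_0)\le2$ and, for all real arrays $a$,

$$
{\rm var}\Big(\sum a_\nu w_\nu\Big)\le C_0\sum a_\nu^2,\qquad {\rm var}\Big(\sum a_{\nu\nu'}w_\nu w_{\nu'}\Big)\le C_0\sum a_{\nu\nu'}^2 .
$$

Assumption 1 holds with $W_j=X_j$ for independent, standardized, uniformly sub-Gaussian objects. After scaling, it also holds for normal designs with a known covariance matrix whose eigenvalues are bounded away from zero and infinity.

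Fix an integer $H\ge1$. Split the subjects into two pilot samples of size $n_0=\lfloor n/(4H)\rfloor$ and a main sample of size $n_1=n-2n_0$. As in inverse regression (Li, 1991), we correlate each object with functions of the responses.

*Step 1.* Let $\tilde\gamma_j$ be the average of $\tanh(Y)W_j^{\rm T}$ over the first pilot sample, with $\tanh$ applied coordinatewise, and let $\gamma_j=E\tilde\gamma_j$. Put $\lambda=C_1(L/n_0)^{1/2}$. By the sub-Gaussian tail bound, $C_1=C_1(C_0,K,m)$ can be chosen so that ${\rm pr}(\max_j\|\tilde\gamma_j-\gamma_j\|>\lambda)\le 2Km/p$. Define

$$
\tilde T=\{j:\|\tilde\gamma_j\|>\lambda\},\qquad \tilde\eta=\sum_{j\in\tilde T}\tilde\gamma_jX_j .
$$

*Step 2.* Let $d=d(Y,\tilde\eta)$ list the monomials of degree at most $H$ in the coordinates of $\tanh(Y)$ and $\tanh(\tilde\eta)$. Let $d^M$ list those involving at most one response. Write $\hat E$ for averaging over the second pilot sample.

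To *whiten* a vector $g$, retain the functions $c^{-1/2}a^{\rm T}g$, where $a$ runs through orthonormal eigenvectors of $\hat E(gg^{\rm T})$ with eigenvalues $c\ge1/H$. Whiten $d^M$ to obtain the marginal features $\phi^M$. Then whiten $d-\hat E\{d(\phi^M)^{\rm T}\}\phi^M$ to obtain the dependence features $\phi^D$. The stacked vector $\phi$ satisfies $\hat E(\phi\phi^{\rm T})=I$.

*Step 3.* For $j\notin\tilde T$, compute on the main sample the matrix

$$
Z_j=(2n_1L)^{-1/2}\sum_i\phi_iW_{ij}^{\rm T},
$$

with blocks $Z_j^M$ and $Z_j^D$. Put $u_j=\|Z_j^M\|$, $v_j=\min(\|Z_j^D\|,1)$ and

$$
N(v)=1+\#\{l\notin\tilde T:\ u_l^2\le1/H,\ v_l\ge v\}.
$$

Thus $N(v_j)$ is the rank of the dependence statistic of object $j$ among the objects that show no marginal effect.

For a set $S$ disjoint from $\tilde T$, the criterion is

$$
\text{rank-IC}(S)=-2L\sum_{j\in S}u_j^2+\sum_{j\in S}\{2\log N(v_j)+2L/H\}.
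$$

The first term measures fit using marginal features only. The dependence features enter only through the penalty. Minimizing the criterion and adding $\tilde T$ gives

$$
\hat T_H=\tilde T\cup\{j\notin\tilde T:\ u_j^2>\log_pN(v_j)+1/H\}.\tag{3}
$$

Informally, irrelevant objects make $N(v)$ about $p^{1-v^2}$. Rule (3) then reads $u_j^2+v_j^2>1$, which is a test based on the joint score. Modifiers enlarge $N(v)$ and so raise their own penalty.

The difficulty is that arbitrary dependence can create many modifiers too weak to detect, whose statistics are mutually dependent. Validity then requires a lower bound on $N(v)$ with the exact exponent. We obtain it from the following lemma, whose proof adapts the smooth-maximum Lindeberg argument of Chatterjee (2005) and Chernozhukov et al. (2013).

**Lemma 1.** *For each $n$, let $\xi_1,\ldots,\xi_n$ be independent and identically distributed centred vectors in $\mathbb R^M$, with $\log M=O(L)$ and $\max_aE|\xi_{1a}|^3=O(1)$. Let $G$ be a centred normal vector with $\max_{a,b}|E(\xi_{1a}\xi_{1b})-E(G_aG_b)|\to0$. Then*

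$$
\max_a n^{-1/2}\sum_i\xi_{ia}\ \ge\ E\big(\max_aG_a\big)-o_p(L^{1/2}).
$$

**Theorem 1.** *Let $e_H(n,p)$ be the supremum of ${\rm pr}(\hat T_H\not\subset T)$ over all marginal densities, coefficients and joint laws satisfying (2) and Assumption 1. For every fixed $H$, $e_H(n,p)\to0$.*

Theorem 1 requires no sparsity, no signal strength and no condition on the dependence.

Choose $H_n\le\log n$ tending to infinity so slowly that $\sum_{H\le H_n}e_H(n,p)\to0$. This choice depends only on $n,p,K,m$ and $C_0$; we do not give an explicit rate. Our selector is

$$
\hat T=\bigcup_{H\le H_n}\hat T_H .
$$

It satisfies ${\rm pr}(\hat T\subset T)\to1$ uniformly. Given the residuals, it costs $np$ operations up to logarithmic factors.

## 4. LIMITS OF FEATURE SELECTION

The regularity Conditions 1–3 on $f$ are listed in Appendix 1.

*Assumption 2.* The design is centred normal, with covariance eigenvalues bounded away from zero and infinity. Model (2) holds with the margins of $f$. Moreover, $|T|\le q$, $q\log p=o(n)$, ${\rm var}(\eta)\to\Lambda$, and $(Y,\eta)\to Q$ in distribution.

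Assumption 2 allows strong and weak effects to be present together, and allows $q$ to be nearly as large as $n/\log p$.

*Definition 1.* A law is *regular* if the conditional density of $Y$ given $(X_T,W_T)$ is $f(\cdot\mid\eta)$.

For independent objects, regularity says that, once the inactive objects are averaged out, the active ones act through $\eta$. The modifiers may be arbitrarily many, strong and nonlinear.

**Theorem 2.** *Suppose that Conditions 1–2 and Assumptions 1–2 hold, and fix $\epsilon>0$. Then ${\rm pr}(\hat T=T)\to1$ in each of the following cases.*

*(a) The laws are regular with at most $r$ modifiers, and every $j\in T$ satisfies*

$$
\|\theta_j\|_J\ge(1+\alpha+\epsilon)\delta,\qquad \|\theta_j\|_{\mathcal M}\ge(\rho+\alpha+\epsilon)\delta .\tag{4}
$$

*(b) Every $j\in T$ satisfies $\|\theta_j\|_{\mathcal M}\ge(1+\alpha+\epsilon)\delta$.*

The selector is not told $q$, $r$, $\epsilon$ or which case applies. The next theorem shows that each of the three inequalities is necessary, in every direction of the coefficient.

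**Theorem 3.** *Suppose that Conditions 1–3 hold and the objects are independent standard normal vectors. Fix $q_0\ge0$ nonzero matrices $\theta_1,\ldots,\theta_{q_0}$ with $\sum\theta_j\theta_j^{\rm T}=\Lambda$, a nonzero $K\times m$ matrix $t$, and $\epsilon>0$. Let $q_0<q\le p/2$ and $q\log p=o(n)$. Assume one of the following:*

*(a) $\|t\|_J\le1+\alpha-\epsilon$;*

*(b) $\|t\|_{\mathcal M}\le\rho+\alpha-\epsilon$;*

*(c) $\|t\|_{\mathcal M}\le1+\alpha-\epsilon$.*

*Let $\check T$ be any selector, which may use $f$ and all the quantities above. Then there are laws satisfying Assumption 2, whose nonzero coefficients are $\theta_1,\ldots,\theta_{q_0}$ and $q-q_0$ copies of $\delta t$, such that ${\rm pr}(\check T=T)\to0$. In case (a) these laws are regular without modifiers. In case (b) they are regular with at most $r$ modifiers.*

**Corollary 1.** *Suppose that Conditions 1–3 hold, $K<q\le p/2$ and $q\log p=o(n)$. Let $\mathcal P(\tau)$ contain the regular laws satisfying (2) with independent standard normal objects, at most $r$ modifiers, $|T|\le q$, $\min_{j\in T}\|\theta_j\|\ge\tau$ and $\|{\rm var}(\eta)-\Lambda\|\le(qL/n)^{1/2}$. With $\tau_*$ given by (1) and $c$ fixed,*

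$$
\inf_{\mathcal P(c\tau_*)}{\rm pr}(\hat T=T)\to1\quad(c>1),\qquad \sup_{\check T}\inf_{\mathcal P(c\tau_*)}{\rm pr}(\check T=T)\to0\quad(0<c<1).
$$

Table 1 collects the boundaries. The last row is what estimation theory would predict. It is reached when the active objects also alter the dependence so as to cancel the part of their score lying in $\mathcal M^\perp$. The selector $\hat T$ attains the second and third rows simultaneously.

**Table 1.** *Sharp boundaries for exact selection with independent normal objects.*

| Class of laws | Boundary for each active object |
|---|---|
| Known joint density, no modifiers | $\Vert\theta_j\Vert_J>(1+\alpha)\delta$ |
| Regular, at most $r$ modifiers | $\Vert\theta_j\Vert_J>(1+\alpha)\delta$ and $\Vert\theta_j\Vert_{\mathcal M}>(\rho+\alpha)\delta$ |
| All laws in Assumption 2 | $\Vert\theta_j\Vert_{\mathcal M}>(1+\alpha)\delta$ |

If $r=p>n$ and $\log q=o(\log n)$, then (1) becomes

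$$
n\tau_*^2\sim2\max\{\log p/\lambda_{\min}(J),\ \log n/\lambda_{\min}(J_{\mathcal M})\}.
$$

The term $\log n$ comes from Bessel's inequality. However many modifiers there are, only about $n$ of them, up to logarithmic factors, can shift their statistics appreciably.

## 5. COMPARISON WITH THE PSEUDOLIKELIHOOD CRITERION

The following example shows that the gain is unbounded. Take $K=2$, $m=1$ and $Y=\eta+e$. Let $e$ be an equal mixture of two standard bivariate normal laws, with correlations $c$ and $-c$, where $0<c<1$. Both margins are ordinary normal linear models.

Both $E(s_k\mid Y_l,\eta)$ and $E(e_k\mid e_l)$ equal $e_k$ for $k=l$ and vanish otherwise. Hence $\Pi s=e$ and $J_{\mathcal M}=I$, so the working-independence score is already semiparametrically efficient. By symmetry $J=J_cI$, where $J_c=E(s_1^2)$ and

$$
s_1=\big[e_1-ce_2\tanh\{ce_1e_2/(1-c^2)\}\big]/(1-c^2).
$$

Write $e_1=\pm ce_2+(1-c^2)^{1/2}\xi$, with $\xi$ standard normal. As $c\to1$, $(1-c^2)^{1/2}s_1\to\xi$ almost surely. Fatou's lemma gives $\liminf(1-c^2)J_c\ge1$.

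Take independent standard normal objects, no modifiers, $T=\{1\}$ and $\theta_1=\delta t$. Theorem 2, with $q=r=1$, shows that $\hat T$ is consistent when $\|t\|^2>1/J_c$.

Now consider the criterion of Gao & Carroll, with fixed weights $\omega_1\ge\omega_2>0$ and any penalty $\gamma_n\ge0$. Relative to the empty model, the model $\{j\}$ increases twice the pseudo-loglikelihood by

$$
\sum_k\omega_k\Big(\sum_iX_{ij}Y_{ik}\Big)^2\Big/\sum_iX_{ij}^2 .
$$

For $j=1$ this is at most $2L\omega_1\|t\|^2+o_p(L)$. Its maximum over $j>1$ is at least $2L\omega_1-o_p(L)$, because, given the responses, the sums $\sum_iX_{ij}Y_{i1}$ are independent centred normal variables with variance $n\{1+o_p(1)\}$.

Every singleton has $\omega_1+\omega_2+o(1)$ effective degrees of freedom. If $\|t\|<1$, then with probability tending to one a wrong singleton beats $T$ when $\gamma_n\le3L$, and the empty model beats $T$ otherwise. For any such weights and penalty, the pseudolikelihood criterion therefore needs at least $J_c$ times the sample size that $\hat T$ needs, to first order.

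## APPENDIX 1

### Regularity conditions

*Condition 1.* Each response ranges over an open interval with Lebesgue measure, or over a set of integers with counting measure. The density $f(y\mid\eta)$ is positive, jointly continuous and continuously differentiable in $\eta$. For some $C$ and all $\eta,\eta'$,

$$
\int\|s(y,\eta')\|^3f(y\mid\eta)\,dy\le C\exp\{C(\|\eta\|+\|\eta'\|)\}.
$$

*Condition 2.* Each $h_k(z)=\int\tanh(y)f_k(y\mid z)\,dy$ has a positive derivative.

*Condition 3.* For every $\eta$, if a sum $\sum_kg_k(Y_k)$ of measurable functions is square-integrable under $f(\cdot\mid\eta)$, then so is each term.

Under Condition 1, $f(\cdot\mid\eta)$ is continuous in total variation, by Scheffé's lemma. Let $g(y,\eta)$ be bounded and continuous in $\eta$. Truncating $s$ shows that $\int gsf\,dy$ is continuous in $\eta$, with at most exponential growth. If $g$ does not depend on $\eta$, this integral is the gradient of $\int gf\,dy$, by Fubini's theorem.

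Condition 2 holds for exponential families whose natural parameter has a positive derivative in $\eta_k$. It makes $J_{\mathcal M}$, and hence $J$, positive definite. Indeed, $a^{\rm T}\Pi s=0$ implies $0=E_Q\{\tanh(Y_k)\,a^{\rm T}s\}=a_kE_Q\{h_k'(\eta_k)\}$ for each $k$.

All three conditions hold if $Y^*\sim N(\eta,\Sigma)$, with $\Sigma$ a nonsingular correlation matrix, and each $Y_k$ is $Y_k^*$ or $1(Y_k^*>0)$. These are the response distributions simulated by Gao & Carroll. The conditions also hold for finite mixtures over $\Sigma$, as in Section 5. Condition 1 follows because the score grows at most linearly in $(y,\eta)$.

For Condition 3, write $Y^*=Y'+c\xi$, where $c>0$ is small and $\xi$ is standard normal and independent of the normal vector $Y'$. Conditional independence gives $\sum_kE\,{\rm var}(g_k\mid Y_k')\le{\rm var}(\sum_kg_k)$. The Hermite expansion gives $c^2{\rm var}(g)\le E\,{\rm var}(g\mid Y_k')$ for bounded functions $g$ of $Y_k^*$. Apply this to truncations of $g_k$ and use Fatou's lemma.

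## APPENDIX 2

### Proofs of the theorems

Lemmas A1–A4 are stated and proved in Appendix 3. The following conventions apply to Theorems 1–2 and Lemmas A1–A3.

The integer $H$ is fixed, and constants $C$ may depend on it. Write $E$ for expectation given the pilot samples. Uniformly over the laws considered, with probability tending to one,

$$
\max_j\|\tilde\gamma_j-\gamma_j\|\le\lambda,\qquad \|\hat E(dd^{\rm T})-E(dd^{\rm T})\|\le n^{-1/4}.\tag{A1}
$$

We fix an arbitrary sequence of laws and of pilot samples satisfying (A1), and argue conditionally. Conclusions valid along every such sequence hold uniformly and unconditionally.

For $j\notin T$, the function $E\{\tanh(Y)\mid X\}$ does not involve $X_j$, so $\gamma_j=0$. Hence $\tilde T\subset T$. The vector $\phi$ is a linear function of $d$ with bounded coefficients, so $\|\phi\|\le C$ and $E(\phi\phi^{\rm T})=I+o(1)$. For $j\notin\tilde T$, put $\mu_j=EZ_j$ and $\zeta_j=Z_j-\mu_j$. Lemma A1 divides these objects into *ordinary* ones and at most $CL^2$ *exceptional* ones.

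*Proof of Theorem 1.* By Lemma A1, $\mu_j^M=0$ for inactive $j$, and the maximum of $u_j$ over exceptional inactive objects is $o_p(1)$. With probability tending to one, none of these is selected.

Put $\kappa=1/(17H)$ and $\mathcal G=\{0,\kappa,2\kappa,\ldots,1\}$. For $a\in\mathcal G$, let $A_a$ contain the ordinary inactive objects with $a\le\min(\|\mu_j\|,1)<a+\kappa$. By Lemma A1(iii), with probability tending to one,

$$
u_j^2+\|\zeta_j^D\|^2=\|\zeta_j\|^2\le\log_p|A_a|+\kappa\qquad(a\in\mathcal G,\ j\in A_a).\tag{A2}
$$

Suppose first that $\phi^D$ is nonempty. Let $j\in A_a$ and $c\le v_j<c+\kappa$, with $c\in\mathcal G$, and put $x=(c-a-\kappa)_+$. Then $\|\zeta_j^D\|\ge x$, because $x>0$ forces $\|\mu_j\|<a+\kappa$, while $\|Z_j^D\|\ge c$. Also $v_j\le\min(a+x+2\kappa,1)$.

Apply Lemma A2 with $x+3\kappa$ in place of $x$, for each of the finitely many pairs $(a,c)$. Since $N$ is nonincreasing, with probability tending to one all such $j$ satisfy

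$$
\log_pN(v_j)\ge\log_p|A_a|-(x+3\kappa)^2-\kappa\ge\log_p|A_a|-x^2-16\kappa .
$$

With (A2), this gives $u_j^2\le\log_pN(v_j)+17\kappa$. So $j$ is not selected.

If $\phi^D$ is empty, then every $v_j=0$ and all ordinary inactive objects lie in $A_0$. Uniformly over them, ${\rm pr}(u_j^2>1/H)\to0$. By Markov's inequality, $N(0)\ge|A_0|/2$ with probability tending to one, and (A2) again excludes selection. ∎

*Proof of Theorem 2.* By Theorem 1 and the choice of $H_n$, it suffices to find one $H$ for which ${\rm pr}(T\subset\hat T_H)\to1$. We verify the hypotheses of Lemma A3.

Let $E^0$ refer to the law with the same design and with $Y\mid X\sim f(\cdot\mid\eta)$. Each pair $(Y_k,X)$ has the same distribution under this law as under the true one. In the regular case, so does $(Y,X_T,W_T)$. For $j\in T\setminus\tilde T$, we may therefore compute $\mu_j^M$ under $E^0$, and in case (a) all of $\mu_j$.

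The residual $W_j$ is standard normal and independent of $X_{-j}$. For bounded $g=g(Y,X_{-j})$, Gaussian integration by parts gives

$$
E^0(gW_j^{\rm T})=E^0(gs^{\rm T})\,\theta_j .\tag{A3}
$$

In particular $\gamma_j=\Psi_n\theta_j$, where $\Psi_n={\rm diag}[E\{h_k'(\eta_k)\}]$ converges to an invertible matrix $\Psi$. By (A1),

$$
\sum_j\|\tilde\gamma_j1(j\in\tilde T)-\gamma_j\|^2\le4q\lambda^2\to0,
$$

so $E\|\tilde\eta-\Psi\eta\|^2\to0$.

Put $d_*=d(Y,\Psi\eta)$. The function $d$ is bounded and Lipschitz. Hence (A1), Assumption 2 and the continuity noted in Appendix 1 give

$$
\hat E(dd^{\rm T}),\ E^0(dd^{\rm T})\to E_Q(d_*d_*^{\rm T}),\qquad E^0(ds^{\rm T})\to E_Q(d_*s^{\rm T}).\tag{A4}
$$

Fix $\kappa>0$. By the Stone–Weierstrass theorem, polynomials in $\tanh(Y)$ and $\tanh(\Psi\eta)$ are dense in $L^2(Q)$. Choose a coefficient matrix $A$ such that $g_*=Ad_*$ satisfies $E_Q\|s-g_*\|^2\le\kappa$. For larger $H$, pad $A$ with zeros.

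Let $B\phi$ be the least squares projection of $g=Ad$ on $\phi$ under $\hat E$. Whitening discards only eigenvalues below $1/H$, so

$$
BB^{\rm T}\preceq\hat E(gg^{\rm T}),\qquad \hat E\|g-B\phi\|^2\le\|A\|^2/H .
$$

Put $\Gamma=E^0(\phi s^{\rm T})$. By (A4) and the Cauchy–Schwarz inequality,

$$
\|B\Gamma-E_Q(g_*s^{\rm T})\|\le C'\|A\|H^{-1/2}+o(1),
$$

where $C'$ bounds $(E^0\|s\|^2)^{1/2}$ and does not depend on $H$. Since $(\Gamma-B^{\rm T})^{\rm T}(\Gamma-B^{\rm T})\succeq0$, for large $H$ and then large $n$,

$$
\Gamma^{\rm T}\Gamma\succeq B\Gamma+\Gamma^{\rm T}B^{\rm T}-BB^{\rm T}\succeq J-E_Q\{(s-g_*)(s-g_*)^{\rm T}\}-\kappa I\succeq J-2\kappa I .
$$

The monomials involving at most one response span a dense subspace of $\mathcal M$. Repeat the argument with $d^M$ and $\phi^M$, choosing $g_*$ to approximate $\Pi s$. Now $E_Q(g_*s^{\rm T})=E_Q\{g_*(\Pi s)^{\rm T}\}$, so $\Gamma_M=E^0(\phi^Ms^{\rm T})$ satisfies $\Gamma_M^{\rm T}\Gamma_M\succeq J_{\mathcal M}-2\kappa I$.

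By (A3), $\mu_j^M=(n_1/n)^{1/2}\Gamma_M\theta_j/\delta$, and in case (a), $\mu_j=(n_1/n)^{1/2}\Gamma\theta_j/\delta$. Both information matrices are positive definite, and $n_1/n\ge1-1/(2H)$. Taking $\kappa$ small and $H>4/\epsilon^2$ large gives, in case (a),

$$
\|\mu_j\|\ge1+\alpha+\epsilon/2,\qquad \|\mu_j^M\|\ge\rho+\alpha+\epsilon/2\qquad(j\in T\setminus\tilde T).
$$

In case (b) it gives $\|\mu_j^M\|\ge1+\alpha+\epsilon/2$, which implies both inequalities because $\rho\le1$. Lemma A3 completes the proof. ∎

If the law is regular without modifiers, then $\mu_j=0$ for all inactive $j$. By Lemma A1(iii), adding to $\tilde T$ the objects with $\|Z_j\|>1+\epsilon/4$ then recovers $T$ under the first inequality of (4) alone. This proves sufficiency in the first row of Table 1.

*Proof of Theorem 3.* We construct laws with exactly the prescribed margins. We then show that exchanging some active object with some inactive one greatly increases the likelihood.

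In case (a), take $b=0$. In cases (b) and (c), use Lemma A4 to approximate $s-\Pi s$ by a bounded, compactly supported vector $b$ with coordinates in $\mathcal M^\perp$. Put $\sigma^2=E_Q\|t^{\rm T}(s-b)\|^2$, which is at least $\|t\|_{\mathcal M}^2>0$. Let $\rho'=\rho$ in case (b), and $\rho'=1$ otherwise. For a close enough approximation,

$$
\sigma\le\alpha+\rho'-\epsilon/2 .\tag{A5}
$$

Put $q'=q-q_0$. Let $r'=\min(r,\lceil n/L^2\rceil,\lfloor p/2\rfloor)$ in case (b), and $r'=\lfloor p/2\rfloor$ otherwise. Then $\log_pq'=\alpha^2+o(1)$ and $\log_pr'=\rho'^2+o(1)$.

Fix a set $A$ of $q'+r'$ objects outside the first $q_0$. For $S\subset A$ with $|S|=q'$, define

$$
\eta_0=\sum_{j\le q_0}\theta_jX_j,\qquad U=\delta\sum_{j\in S}X_j .
$$

Let $V=\delta\sum_{l\in A\setminus S}X_l$ in case (b), and $V=-U$ otherwise. Both $U$ and $V$ are normal with variance tending to zero.

Let $\chi$ be a smooth, compactly supported function with values in $[0,1]$ that equals one near zero. Under the law $P_S$, the conditional density of $Y$ given $X$ is

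$$
\pi(y\mid\eta_0,U,V)=f(y\mid\eta_0+tU)+f(y\mid\eta_0)\,b(y,\eta_0)^{\rm T}tV\,\chi(\|U\|^2+\|V\|^2).
$$

The function $b$ is bounded with compact support, and $f$ is positive and continuous. We can therefore make the support of $\chi$ so small that the second term is at most half the first in absolute value.

Since $b\perp\mathcal M$, the second term integrates to zero over all responses other than any given one. Hence $\pi$ is a density satisfying (2) with $\eta=\eta_0+tU$. In case (b), the second term is odd in $V$, which is symmetric and independent of $X_T$. So $P_S$ is regular with at most $r'$ modifiers. In case (a), it is regular with none.

Let $P_*$ be the law under which $Y\mid X\sim f(\cdot\mid\eta_0)$. For a single subject, the total variation distance between $P_S$ and $P_*$ tends to zero, by Scheffé's lemma. In particular, Assumption 2 holds.

Fix $j\in S$ and $l\in A\setminus S$. Put $\Delta=X_l-X_j$ and $S'=(S\setminus\{j\})\cup\{l\}$. In every case, the exchange sends $(U,V)$ to $(U+\delta\Delta,V-\delta\Delta)$. With $g=(\nabla_U-\nabla_V)\log\pi$, the loglikelihood ratio for one subject is

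$$
\ell_{jl}=\log\frac{dP_{S'}}{dP_S}=\delta\int_0^1\Delta^{\rm T}g(Y,\eta_0,U+x\delta\Delta,V-x\delta\Delta)\,dx .
$$

The function $g$ is continuous in $(U,V)$, and at the origin it equals $g_0=t^{\rm T}(s-b)(Y,\eta_0)$. It also satisfies $\|g\|\le C\{1+\|s(Y,\eta_0+tU)\|\}$. Condition 1 therefore gives $E_S|\ell_{jl}/\delta|^3=O(1)$. Moreover, $\ell_{jl}/\delta-\Delta^{\rm T}g_0\to0$ in probability under $P_*$, and hence under $P_S$.

Under $P_*$, $g_0$ is independent of $X_A$. Uniform integrability now gives

$$
E_S(\ell_{jl}/\delta)\to0,\qquad E_S(\ell_{jl}\ell_{j'l'})/\delta^2\to\sigma^2\{1(j=j')+1(l=l')\}.
$$

The convergence is uniform in the indices, by exchangeability.

We also have $E_S\exp(\ell_{jl})=1$ and, by symmetry, $E_S\{|\ell_{jl}|^3\exp(\ell_{jl})\}=E_{S'}|\ell_{jl}|^3=O(\delta^3)$. The inequality $e^x-1-x\le x^2/2+|x|^3e^x$ then yields $E_S(\ell_{jl})\ge-\delta^2\{\sigma^2+o(1)\}$.

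Apply Lemma 1 to the centred variables $\ell_{jl}/\delta$. The normal comparison vector is $\sigma(G_j+G_l')$, where all the $G_j$ and $G_l'$ are independent standard normal. Its expected maximum is $\sigma(2L)^{1/2}\{\alpha+\rho'+o(1)\}$. Summing over subjects and using (A5),

$$
\max_{j,l}\sum_{i=1}^n\ell_{i,jl}\ge2L\sigma(\alpha+\rho'-\sigma)-o_p(L)\to\infty
$$

in probability.

Now draw $S$ uniformly. The last display shows that the posterior probability of the true $S$ tends to zero in probability. For any estimator of $S$ and any $x>0$, the probability that it is correct while this posterior probability is at most $x$ is itself at most $x$. The average success probability therefore tends to zero, and for each $n$ some $S$ does no better than the average. ∎

*Proof of Corollary 1.* The ratio $\tau_*/\delta$ is bounded away from zero and infinity. For $c>1$, every sequence from $\mathcal P(c\tau_*)$ therefore satisfies Assumption 2 and (4) for some $\epsilon>0$.

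For $c<1$, it suffices to consider subsequences along which $\alpha$ and $\rho$ converge. Represent $\Lambda$ with $q_0\le K$ objects. Take $t$ of rank one, along a least eigenvector of the matrix that attains the limiting maximum in (1). Scale it so that $\|t\|=c'\lim\tau_*/\delta$, where $c<c'<1$. Then Theorem 3(a) or 3(b) applies, and its laws lie in $\mathcal P(c\tau_*)$ for large $n$. ∎

## APPENDIX 3

### Proofs of the technical lemmas

*Proof of Lemma 1.* Put $h=(n/L)^{1/2}$. Replace each coordinate $\xi_{ia}$ by $\min(\xi_{ia},h)$ and recentre. This increases each normalized sum by at most $n^{1/2}E(\xi_{1a}-h)_+=O(L/n^{1/2})=o(L^{1/2})$. It changes the covariances by $o(1)$ and keeps the third moments bounded. We may thus assume $\xi_{ia}\le2h$.

Fix $A\ge1$, and put $\beta=AL^{1/2}$, $t=\beta n^{-1/2}$ and $F(x)=\beta^{-1}\log\sum_a\exp(\beta x_a)$. Then $t\to0$ and $0\le F(x)-\max_ax_a\le CL^{1/2}/A$.

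For fixed $x$, let $\pi_a$ be probabilities proportional to $\exp(\beta x_a)$. For a generic summand $\xi$, write $\bar\xi=\sum\pi_a\xi_a$ and $\Delta_a=\xi_a-\bar\xi$. With $\psi(z)=e^z-1-z$,

$$
\beta\{F(x+n^{-1/2}\xi)-F(x)\}=\log\sum\pi_ae^{t\xi_a}=t\bar\xi+\log\Big\{1+\sum\pi_a\psi(t\Delta_a)\Big\}.\tag{A6}
$$

The function $\psi_0(z)=(z^2-|z|^3)_+/2$ satisfies $\psi_0\le\psi$ and $\psi_0^2\le|z|^3$. Also $\log(1+y)\ge y-y^2$ for $y\ge0$. The expectation of (A6) is therefore at least $(t^2/2)\sum\pi_aE(\Delta_a^2)-Ct^3$.

With $G$ in place of $\xi$, the inequality $\log(1+y)\le y$ bounds the expectation above by the corresponding quadratic term plus $Ct^4$. The two quadratic terms differ by $o(t^2)$, uniformly in $x$.

Let $S_n=n^{-1/2}\sum\xi_i$. Replacing its summands one at a time by independent copies of $G$ gives

$$
EF(S_n)\ge EF(G)-o(nt^2/\beta)\ge E\big(\max_aG_a\big)-o(L^{1/2}).
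$$

Since $t\xi_a\le2A$, the quantity (A6) lies between $t\bar\xi$ and $e^{2A}t\sum\pi_a|\xi_a|$. Deleting one summand therefore changes $F(S_n)$ by an amount with second moment $O(1/n)$. The Efron–Stein inequality gives ${\rm var}\{F(S_n)\}=O(1)$. Hence

$$
\max_aS_{na}\ge E\big(\max_aG_a\big)-CL^{1/2}/A-o_p(L^{1/2}).
$$

Let $A\to\infty$. ∎

**Lemma A1.** *Under Assumption 1, the following hold for objects outside $\tilde T$.*

*(i) We have $\mu_j^M=0$ for $j\notin T$, $\mu_j=0$ for $j\notin T\cup R$, and $\sum_j\|\mu_j\|^2\le Cn/L$.*

*(ii) All but $CL^2$ objects, called ordinary, have the following properties. Uniformly over their coordinates,*

$$
{\rm cov}(\phi_aw_\nu,\phi_bw_{\nu'})=1(a=b)E(w_\nu w_{\nu'})+o(1).
$$

*Uniformly over ordinary $j$ and bounded $x\ge0$, ${\rm pr}(\|\zeta_j\|\ge x)\le p^{-x^2+o(1)}$.*

*(iii) For any sequence of nonempty sets $A$, $\max_{j\in A}\|\zeta_j\|\le(\log_p|A|)^{1/2}+o_p(1)$.*

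*Proof.* Since $\tilde T\subset T$, model (2) shows that $E(\phi^M\mid X)$ depends only on $X_T$. Likewise, $E(\phi\mid X)$ depends only on $X_{T\cup R}$. The first two claims follow from $E(W_j\mid X_{-j})=0$.

For square-integrable $g$, Assumption 1 and the Cauchy–Schwarz inequality give the Bessel inequalities

$$
\sum_\nu{\rm cov}^2(g,w_\nu)\le C_0{\rm var}(g),\qquad \sum_{\nu,\nu'}{\rm cov}^2(g,w_\nu w_{\nu'})\le C_0{\rm var}(g).\tag{A7}
$$

The first, with $g=\phi_a$, completes (i).

Call $j$ exceptional if, for a coordinate $w_\nu$ of $W_j$, some $|E(\phi_aw_\nu)|$ or some $|{\rm cov}(\phi_a\phi_b,w_\nu w_{\nu'})|$ exceeds $1/L$. By (A7), there are at most $CL^2$ such objects. The covariance formula for the others follows from $E(\phi\phi^{\rm T})=I+o(1)$.

For ordinary $j$, every unit linear functional of $\phi W_j^{\rm T}$ has variance $1+o(1)$ and is uniformly sub-Gaussian. Since $L=o(n)$, Bernstein's inequality gives the tail bound in each direction. The dimension is bounded, so finite nets of arbitrarily small fixed mesh give it for the norm.

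For exceptional $j$, sub-Gaussianity gives ${\rm pr}(\|\zeta_j\|\ge x)\le Cp^{-x^2/C}$, so their maximum is $o_p(1)$. The union bound now proves (iii). ∎

**Lemma A2.** *Suppose that $\phi^D$ is nonempty. Fix $a\ge0$ and $x,\kappa>0$. Let $A$ be a set of ordinary inactive objects with $\|\mu_j\|\ge a$. With probability tending to one,*

$$
N\{\min(a+x-\kappa,1)\}\ge|A|\,p^{-x^2-\kappa}.
$$

*Proof.* Since $N\ge1$, we may assume $|A|>p^{x^2+\kappa}$. Call two objects neighbours if some coordinates of their residuals have covariance exceeding $1/L$ in absolute value. By (A7) with $g=w_\nu$, each object has at most $CL^2$ neighbours.

A greedy choice gives a subset of $A$ of size at least $|A|/(CL^2)$ containing no pair of neighbours. For large $n$, this subset contains at least $|A|p^{-x^2-\kappa/2}$ disjoint blocks of size $\lceil p^{x^2}\rceil$.

Because $\mu_j^M=0$, there is a matrix $B_j$ of norm one, supported on the dependence block, with $\langle B_j,\mu_j\rangle=\|\mu_j\|$. Within a block, the variables $\langle B_j,\phi W_j^{\rm T}\rangle$ have covariance matrix $I+o(1)$ entrywise, by Lemma A1(ii). Lemma 1 and Lemma A1(iii) give, for maxima over the block,

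$$
\max_j\langle B_j,\zeta_j\rangle\ge x-o_p(1),\qquad \max_j\|\zeta_j\|\le x+o_p(1).
$$

At an object attaining the first maximum,

$$
u_j^2\le\|\zeta_j\|^2-\langle B_j,\zeta_j\rangle^2=o_p(1),\qquad \|Z_j^D\|\ge a+x-o_p(1).
$$

So the block contributes to the count with probability tending to one. This is uniform over blocks, because the sequence of blocks was arbitrary. By Markov's inequality, at least half the blocks contribute, with probability tending to one. ∎

**Lemma A3.** *Suppose that $|T|\le q$, that there are at most $r$ modifiers, and that $\epsilon>H^{-1/2}$ is fixed. If $\|\mu_j\|\ge1+\alpha+\epsilon$ and $\|\mu_j^M\|\ge\rho+\alpha+\epsilon$ for every $j\in T\setminus\tilde T$, then ${\rm pr}(T\subset\hat T_H)\to1$.*

*Proof.* Choose $\epsilon'$ with $H^{-1/2}<\epsilon'<\epsilon$. By Lemma A1(iii), with probability tending to one, all these objects have $\|Z_j\|\ge1+\epsilon'$ and $u_j\ge\rho+\epsilon'$. Considering $v_j<1$ and $v_j=1$ separately, we obtain

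$$
u_j^2\ge\max(\rho^2,1-v_j^2)+\epsilon'^2 .\tag{A8}
$$

In particular, no active object is counted by $N$.

By Lemma A1(i), at most $\min(r,CnL)$ inactive objects have $\|\mu_j\|>1/L$. Together with the exceptional objects, they number at most $p^{\rho^2+o(1)}$. Every other inactive object satisfies ${\rm pr}(v_j\ge v)\le p^{-v^2+o(1)}$.

Markov's inequality on arbitrarily fine finite grids, with the monotonicity of $N$, gives

$$
\log_pN(v)\le\max(\rho^2,1-v^2)+o_p(1),
$$

uniformly for $0\le v\le1$. By (3) and (A8), every active object is selected with probability tending to one. ∎

**Lemma A4.** *Under Conditions 1 and 3, the bounded, compactly supported elements of $\mathcal M^\perp$ are dense in $\mathcal M^\perp$.*

*Proof.* Let $g\in\mathcal M^\perp$ be orthogonal to all of them. We show that $g=0$.

Exhaust the response space by increasing compact boxes $B_i$ of positive measure. On $B_i\times\{\|\eta\|\le i\}$, let $Q_i$ be the product of the uniform law on $B_i$ and the normalized restriction of $N(0,\Lambda)$. On this set $dQ/dQ_i$ is a constant multiple of $f$, and is bounded away from zero and infinity.

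The operator

$$
A_ih=\sum_kE_{Q_i}(h\mid Y_k,\eta)-(K-1)E_{Q_i}(h\mid\eta)
$$

is the orthogonal projection of $L^2(Q_i)$ onto the sums $\sum_kg_k(Y_k,\eta)$, and it preserves boundedness. For bounded $h$, the function $(h-A_ih)/f$, extended by zero, is therefore a bounded, compactly supported element of $\mathcal M^\perp$. Orthogonality gives $E_{Q_i}\{g(h-A_ih)\}=0$ for all such $h$. Hence $g=A_ig$ almost everywhere on each of these sets.

Let $g_k(y_k,\eta)$ be the average of $g$ over the other responses in the sides of $B_1$, and let $\bar g(\eta)$ be its average over $B_1$. Additivity on every box implies that $g=\sum_kg_k-(K-1)\bar g$ almost everywhere.

By Condition 3, $E_Q(g_k^2\mid\eta)<\infty$ almost surely. Multiply $g$ by the indicator that these conditional moments and $|\bar g|$ are at most $i$. The product lies in $\mathcal M$ and converges to $g$ in $L^2(Q)$ as $i\to\infty$. Thus $g\in\mathcal M\cap\mathcal M^\perp$, and $g=0$. ∎

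## REFERENCES

Bickel, P. J., Ritov, Y. & Wellner, J. A. (1991). Efficient estimation of linear functionals of a probability measure $P$ with known marginal distributions. *Ann. Statist.* **19**, 1316–46.

Butucea, C., Ndaoud, M., Stepanova, N. A. & Tsybakov, A. B. (2018). Variable selection with Hamming loss. *Ann. Statist.* **46**, 1837–75.

Cai, T. T., Sun, W. & Wang, W. (2019). Covariate-assisted ranking and screening for large-scale two-sample inference. *J. R. Statist. Soc. B* **81**, 187–234.

Chatterjee, S. (2005). A simple invariance theorem. arXiv:math/0508213.

Chernozhukov, V., Chetverikov, D. & Kato, K. (2013). Gaussian approximations and multiplier bootstrap for maxima of sums of high-dimensional random vectors. *Ann. Statist.* **41**, 2786–819.

Dai, J. Y., Kooperberg, C., LeBlanc, M. & Prentice, R. L. (2012). Two-stage testing procedures with independent filtering for genome-wide gene-environment interaction. *Biometrika* **99**, 929–44.

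Gao, X. & Carroll, R. J. (2017). Data integration with high dimensionality. *Biometrika* **104**, 251–72. Conditions are quoted from arXiv:1610.00667.

Genovese, C. R., Jin, J., Wasserman, L. & Yao, Z. (2012). A comparison of the lasso and marginal regression. *J. Mach. Learn. Res.* **13**, 2107–43.

Ionita-Laza, I., McQueen, M. B., Laird, N. M. & Lange, C. (2007). Genomewide weighted hypothesis testing in family-based association studies, with an application to a 100K scan. *Am. J. Hum. Genet.* **81**, 607–14.

Kolar, M., Lafferty, J. & Wasserman, L. (2011). Union support recovery in multi-task learning. *J. Mach. Learn. Res.* **12**, 2415–35.

Li, K.-C. (1991). Sliced inverse regression for dimension reduction. *J. Am. Statist. Assoc.* **86**, 316–27.

Medovikov, I., Panchenko, V. & Prokhorov, A. (2024). Efficient estimation of parameters in marginals in semiparametric multivariate models. arXiv:2401.17334.

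Ndaoud, M. & Tsybakov, A. B. (2020). Optimal variable selection and adaptive noisy compressed sensing. *IEEE Trans. Inform. Theory* **66**, 2517–32.

Obozinski, G., Wainwright, M. J. & Jordan, M. I. (2011). Support union recovery in high-dimensional multivariate regression. *Ann. Statist.* **39**, 1–47.

Prokhorov, A. & Schmidt, P. (2009). Likelihood-based estimation in a panel setting: robustness, redundancy and validity of copulas. *J. Economet.* **153**, 93–104.

Scarlett, J. & Cevher, V. (2017). Limits on support recovery with probabilistic models: an information-theoretic framework. *IEEE Trans. Inform. Theory* **63**, 593–620.

Storey, J. D., Taylor, J. E. & Siegmund, D. (2004). Strong control, conservative point estimation and simultaneous conservative consistency of false discovery rates: a unified approach. *J. R. Statist. Soc. B* **66**, 187–205.

Yu, L. & Guo, W. (2026). Screening-guided multiple testing for strong familywise error control. arXiv:2612.31759.
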